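# Memoryless rendezvous with line-of-sight sensors in polygons with holes

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies the rendezvous of memoryless robots with range-limited line-of-sight sensors in planar environments with holes. We first show that one polygonal hole of diameter at least sixteen sensing ranges defeats every memoryless rule that keeps connected teams connected. This holds even if the robots have identifiers, a map and absolute positions. We then design a memoryless law that gives up connectivity and brings an unknown number of robots to rest at one point, in finite time, in an unknown polygon with any number of holes. The robots are synchronous points that sense and move exactly, have fixed local frames of common handedness, and know a lower bound on the feature size. They may start from any connected configuration other than a single point, or from any configuration clear of the walls. The law succeeds for all frames if the outer wall has no rotational symmetry, and otherwise under an explicit condition that almost all frames satisfy. For short sensing ranges and frames that are not all equal, the condition is necessary in the worst case over holes and initial positions, even for robots with unlimited memory.**

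## I. INTRODUCTION

Rendezvous algorithms for robots with limited sensing usually rest on one principle: move toward the robots you see, and never let the sensing graph fall apart. The principle is natural for robots without memory, which cannot remember where a lost neighbor was. Most real environments, however, contain obstacles that a team can surround. In this paper we ask whether memoryless robots can still rendezvous there, and whether the principle survives.

The model of anonymous robots that repeatedly sense, compute and move goes back to [3]. Connectivity-preserving convergence with limited range was introduced in [2]. Later work in obstacle-free space treats asynchrony [4], [6] and running time [5]. Ganguli, Cortés and Bullo [1] brought the principle to nonconvex environments with line-of-sight sensors. Their algorithm makes every connected team converge to a point, provided that the environment has no holes.

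The literature on environments with holes uses stronger robots or has weaker goals. In [7], [8], two agents with persistent memory meet in a polygonal terrain. The closest work is that of Di Luna, Flocchini, Santoro, Viglietta and Yamashita [9]. Their memoryless robots have unlimited range, and the goal is that some two of them see each other. They note that no gathering algorithm was known in their setting. In free space, [10] gathers a disconnected team when some robots are prearranged into a moving computer. For robots confined to a circle, [11] proves that semi-synchronous gathering is impossible if each robot sees at most half of the circle. *To our knowledge, no earlier algorithm gathers memoryless robots of limited range in polygons with holes.*

Our robots are identical, synchronous and deterministic. They have no memory, communication, map or compass. They do not know their number and cannot count robots that share a position. Unlike [1], our algorithm needs polygonal walls, lets the robots come arbitrarily close to them, and uses the fact that each robot's frame does not rotate. Unlike [9], it needs synchrony and a common handedness.

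The paper has two main results. Theorem IV.2 is a converse to [1]: around a large hole, connectivity maintenance and rendezvous are incompatible for memoryless robots. The obstruction is topological and does not depend on symmetry. Theorem V.2 shows that rendezvous is nevertheless possible, under the assumptions listed in the abstract. If the robots start clear of the walls and the outer wall is not extremely close to symmetric, the time is linear in the total wall length and independent of the number of robots. Theorem VI.1 shows that the condition on the frames is sharp.

The construction proceeds as follows. First, a robot near a wall stores an integer in its distance to the wall. Storing data in a position is an idea from [9], and we adapt it to short range. The integer is lost whenever the robot crosses open space. Second, each robot reaches the outer wall by circling the obstacles it meets, in the manner of [12], [7]. Third, groups on that wall merge by using different schedules of moving and waiting, as labeled agents do in [14]. Here the labels have to be extracted from the wall, the frames and the locations of the other groups. Fourth, a group on a symmetric wall tests whether it is alone by leaving some members in place while the others circle; [13] uses a similar division into tokens and explorers. The main difficulty is stopping. An initial position may encode any integer, including one that falsely says that the task is complete. We show that connectivity at the initial time is enough to make such errors harmless.

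Section II contains the geometric notions and Section III the model. Section IV treats connectivity maintenance, and Section V presents the algorithm and the main theorem. Section VI examines the assumptions. All proofs are in Appendices I–III.

## II. GEOMETRIC NOTIONS

An *environment* is a compact set $Q\subset\mathbb R^2$. A *hole* is a bounded component of its complement. Fix a sensing range $r>0$ and a maximum step $s_{\max}>0$. We write $p\sim q$ if $[p,q]\subset Q$ and $\|p-q\|\le r$. The *sensing graph* of $P=(p_1,\dots,p_n)\in Q^n$ joins $i$ and $l$ when $p_i\sim p_l$. We call $P$ *connected* if this graph is connected.

**Definition II.1 (Polygonal environments)** *An environment is* $\epsilon$-polygonal *if*

(i) *it is a connected closed region bounded by finitely many disjoint simple polygons, called* walls;

(ii) *no vertex has angle $\pi$, and every vertex is at distance at least $\epsilon$ from every edge that does not contain it.*

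Every polygon with holes is $\epsilon$-polygonal for some $\epsilon>0$. We orient the walls so that $Q$ lies on their left. The turning angles then sum to $2\pi$ on the outer wall and to $-2\pi$ on every other wall. Let $L$ be the total length of the walls. Let $k\ge1$ be the number of rotations, including the identity, that map the outer wall to itself. Set
$$h=\tfrac1{30}\min\{r,s_{\max},\epsilon\}.$$

**Definition II.2 (Posts and rails)** *Let $Q$ be $\epsilon$-polygonal.*

(i) *A* post *is a vertex, or a point of an edge at distance at least $h$ from both of its endpoints.*

(ii) *The* successor *$\sigma(b)$ of a post $b$ is the next vertex if that vertex is less than $2h$ away. Otherwise it is the point at distance $h$ ahead on the wall. The posts obtained from vertices by iterating $\sigma$ are* regular.

(iii) *The* rail *of a post $b$ consists of points $b+tu$ with $0<t\le h/4$. At a convex vertex, $u$ is the unit inner bisector. At a reflex vertex, $u$ is the direction of the incoming edge. Elsewhere, $u$ is the inner normal, and we keep only those $t$ for which the closed disk of radius $t$ about $b+tu$ meets $\partial Q$ only at $b$.*

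Note that $h\le\|\sigma(b)-b\|<2h$, and that the regular posts of a wall form one cycle under $\sigma$. In the next lemma, a robot at $p$ senses the points $q\sim p$ and knows which of them lie on a wall.

**Lemma II.3 (Properties of rails)** *The following statements hold:*

(i) *the rails are nonempty, pairwise disjoint segments in $Q$, each issuing from its post;*

(ii) *a robot can decide whether it is on a rail. On the rail of $b$, it senses and can construct the rails of $b$ and $\sigma(b)$. If $b$ is a vertex, it senses every point of $Q$ at distance less than $8h$ from $b$;*

(iii) *a robot within distance $h$ of $\partial Q$ senses and can construct a rail of a nearest wall, lying within distance $3h$ of it.*

**Definition II.4 (Words)** *For an integer $j\ge1$, the* level-$j$ letter *of a post $b$ is*
$$\big(\chi,\ \lfloor 4^j\|\sigma(b)-b\|/h\rfloor,\ \lfloor 4^j\alpha\rfloor\big),$$
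*where $\chi$ tells whether $b$ is a vertex and $\alpha$ is the turning angle at $b$. A* level-$j$ word *of a wall lists the letters of its regular posts in order, starting at a vertex. A word is* primitive *if it differs from all its nontrivial cyclic shifts.*

A level-$j$ word $w$ determines the corresponding words $w_i$ at the levels $i\le j$. A cyclic shift preserves the letters at every level exactly when it comes from a rotation of the wall. Hence the words of the outer wall are never primitive if $k\ge2$, and are primitive at all high levels if $k=1$.

When $k=1$, take the lowest level at which these words are primitive. The starting vertex of the lexicographically least word of that level is the *meeting vertex* $v^*$. It can be located from any primitive word of the outer wall.

## III. ROBOT MODEL AND THE RENDEZVOUS PROBLEM

We consider $n\ge2$ point robots. Robot $i$ has a frame centered at its position and rotated by a constant angle $\varphi_i$, its *heading*. Let $\Theta=\{\varphi_1,\dots,\varphi_n\}\subset\mathbb R/2\pi\mathbb Z$.

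*Sensing model:* The *view* of robot $i$ consists of the set $\{q\mid q\sim p_i\}$, its points on $\partial Q$, and its points occupied by robots. All are expressed in the frame of robot $i$.

*Motion model:* In round $t\in\mathbb Z_{\ge0}$ all robots move simultaneously according to
$$p_i[t+1]=p_i[t]+R(\varphi_i)\,u_i[t],$$
where $R(\varphi)$ is the rotation by $\varphi$. We require $\|u_i[t]\|\le s_{\max}$ and $p_i[t+1]\sim p_i[t]$.

A *memoryless law* is a single function that maps the current view to $u_i$. It may depend on $r$, $s_{\max}$ and $\epsilon$, but not on $Q$, $n$, $i$ or $t$.

**Problem III.1 (Rendezvous)** Design a memoryless law for which there exist a time $T$ and a point $p^*$, depending on the instance, such that $p_i[t]=p^*$ for all $i$ and all $t\ge T$. □

Our negative results also exclude the weaker goal of convergence to a common point.

## IV. THE CONNECTIVITY MAINTENANCE PROBLEM

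In this section $Q$ need not be polygonal, and the robots are given much more information than in Section III.

**Definition IV.1 (Local rules)** *A* local rule *for $n$ robots in $Q$ chooses $p_i[t+1]\sim p_i[t]$ as a function of $t$, of $i$, and of the identifiers and current absolute positions of robot $i$ and its neighbors. It may depend on $Q$ and $n$. It* maintains connectivity *if, at every time, it maps every connected configuration in $Q^n$ to a connected configuration.*

**Theorem IV.2 (A ring around a hole cannot be opened)** *Let $H$ be a hole of $Q$ with $\operatorname{diam}H\ge16r$. Suppose that some closed polygonal curve in $Q$ has nonzero winding number about $H$. Then there exist $n$ and a connected $P[0]\in Q^n$ with the following property. Under every local rule that maintains connectivity, the sensing graph of $P[t]$ contains a cycle winding about $H$ for all $t$. In particular, $\operatorname{diam}P[t]\ge\operatorname{diam}H$ for all $t$.*

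In a polygonal environment, the wall of $H$ is such a curve. The algorithm of [1] is a local rule that maintains connectivity. Thus no choice of constraint sets or proximity subgraphs can extend it to environments with a large hole.

## V. THE RENDEZVOUS PROBLEM: ALGORITHM AND MAIN RESULT

### A. Storing a state next to a wall

The program below has countably many states, which we number $m=0,1,2,\dots$. The *lane point* of a post $b$ and a state $m$ is the point of the rail of $b$ at distance
$$\frac{h}{2^c(2m+1)}$$
from $b$, where $c\ge0$ is the least integer for which the rail contains such a point. Different pairs $(b,m)$ give different points. The lane points lie within $h/4$ of the walls and form a set of area zero.

By Lemma II.3, a robot at a lane point can read its own state and the states of the other robots on its rail. It can write any new state while performing one of two moves: **stay** on the rail of $b$, or **advance** to the rail of $\sigma(b)$. A program built from these operations therefore defines a memoryless law.

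### B. The `Wall Following Algorithm`

Informally, the algorithm works as follows.

> A robot moves straight until it finds a wall, and surveys that wall. If the wall bounds a hole, the robot leaves on the far side. On an asymmetric outer wall, it goes to the meeting vertex and waits. Otherwise its group checks whether it is alone and, if it is not, searches for other groups. A robot remains at rest only if it has seen nothing unexpected since its current attempt began.

A robot that is not at a lane point obeys two rules. If it is farther than $h$ from the walls, it moves by $h/2$ along the first axis $e$ of its frame. Otherwise it *lands*: it moves to a rail given by Lemma II.3(iii), in the state "line 1, $j=1$".

A robot at a lane point runs Table I. Its state consists of a line number, a *level* $j\ge1$, a *flag* equal to quiet or alert, and the variables that are still to be used. In each round it updates its flag, as specified below, and then executes instructions until it has made one move. If an instruction is meaningless for the stored data, such as starting a survey away from a vertex, the robot jumps to line 1.

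**TABLE I.** `Wall Following Algorithm`, program at lane points

| Line | Instruction |
|---|---|
| 1 | advance until the current post is a vertex |
| 2 | flag := quiet |
| 3 | $w$ := `Survey`; $N$ := length of $w$; **if** the survey fails, set $j:=2N$ and go to 1 |
| 4 | **if** $w$ describes a hole, `Leave` |
| 5 | **if** $w$ is not primitive, go to 9 |
| 6 | advance $N$ times, then advance until the post is $v^*$ |
| 7 | `Tour`(stay $3N$ times) |
| 8 | `Rest`; go to 15 |
| 9 | `Poll` |
| 10 | `Check` |
| 11 | stay once |
| 12 | `Survey`, keeping $w$; **unless** it succeeds and describes the outer wall, go to 1 |
| 13 | `Rest` |
| 14 | $a:=\lfloor jf_j\rfloor$; `Tour`(advance $aN$ times, then stay $(j-a)N$ times) |
| 15 | $j:=j+1$; go to 1 |

The subroutines are as follows.

`Survey`. Starting at a vertex, the robot repeatedly records the level-$j$ letter of its post and advances. At each vertex that it reaches, the survey *fails* if more than $j$ letters have been recorded. Otherwise it *succeeds* if the path drawn with the recorded lengths and angles ends within $h$ of its start. A successful survey *describes a hole* if the recorded angles have negative sum, and describes the outer wall otherwise.

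`Leave`. From the recorded path and the direction of its current edge, the robot estimates the $e$-coordinates of the vertices. It advances to a vertex $v$ with the largest estimate. If it senses the whole closed disk of radius $h$ about $v+4he$, and this disk contains no wall point, it moves to $v+4he$. Otherwise it goes to line 1.

`Tour`. The robot executes a list of moves. It stores only the line, the level, the flag and the remaining list. Robots in `Tour` states on the same rail *merge* before moving. They all take the largest of their levels, and the longest of their lists together with its line. Ties are broken by a fixed order.

`Rest`. The robot stays once, and keeps staying as long as its flag is quiet.

`Poll`. The robot stays and stores $\lfloor4^j\psi\rfloor$, where $\psi\in[0,2\pi)$ is the angle from the outgoing edge to $e$. In the next round it forms the set $S$ of values stored in `Poll` states on its rail with the same $j$ and $w$. It becomes an *anchor* if its own value is $\min S$, and a *scout* otherwise. It then forgets its own value.

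`Check`. For $jN$ rounds, anchors stay and scouts advance. Both store the number $s\in\{1,\dots,jN\}$ of moves made, and are *finished* when $s=jN$. A scout keeps a set $A$, initially $\{0\}$, and adds $s\bmod N$ to it whenever its rail holds an anchor. A finished robot sets $A$ to the union of the sets stored by the finished scouts on its rail, and forgets its role.

In line 14, $S$ determines its roundings $S_i$ to the levels $i\le j$. We fix an injective numbering $\kappa$ of the quadruples below by positive integers, and set
$$f_j=\sum_{i=1}^{j}3^{-\kappa(i,w_i,S_i,A)}<\tfrac12. \tag{1}$$

It remains to specify the flag update. Call an occupied position *foreign* if the robot senses it and it is not the robot's own position. The flag becomes alert in the following cases:

(F1) in a `Poll` state, if some foreign position is not a `Poll` state with the same $j,w$ on the robot's rail;

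(F2) in a `Check` state, if any of the following holds:

- there are at least two foreign positions;
- the robot's rail holds a foreign position and $N$ does not divide $s$;
- the robot is finished, and either $|S|=1$ or its rail holds no finished robot of the opposite role;

(F3) in any other state, if there is a foreign position.

Only line 2 turns an alert flag back to quiet.

### C. Main result

**Definition V.1 (Admissible headings)** *The set $\Theta$ is* admissible *if $k=1$, or if both of the following hold:*

(i) *the headings are not all congruent modulo $2\pi/k$;*

(ii) *$\Theta+2\pi m/k\ne\Theta$ for $m=1,\dots,k-1$.*

For example, it is enough that one robot's heading is congruent to no other robot's heading modulo $2\pi/k$. Almost every choice of headings is therefore admissible in all environments at once.

**Theorem V.2 (Rendezvous in polygons with holes)** *Let $Q$ be $\epsilon$-polygonal, with any number of holes, and let $\Theta$ be admissible. Assume one of the following:*

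(S1) *$P[0]$ is connected and the robots are not all at one point;*

(S2) *no robot starts at a lane point.*

*Then, under the* `Wall Following Algorithm`:

(i) *there exist $T$ and $p^*\in Q$ such that $p_i[t]=p^*$ for all $i$ and all $t\ge T$;*

(ii) *if (S2) holds and the outer wall, with $N$ regular posts, has primitive words at level $N$, then $T=O(L/h)$ with an absolute constant.*

**Remarks V.3** (i) Assumption (S2) holds whenever the robots start farther than $h/4$ from the walls. It places no condition on the sensing graph. Under (S1), the robots may start at lane points that encode arbitrary states.

(ii) The condition in Theorem V.2(ii) asks only that the asymmetry of the outer wall be visible at precision $4^{-N}$. When $s_{\max}\le\min\{r,\epsilon\}$, the bound has the optimal worst-case order, as two robots at the ends of a long corridor show.

(iii) The law stores only integers, but it reads them from very small distances. We make no claim of tolerance to sensing or control errors. □

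## VI. NECESSITY OF THE ASSUMPTIONS

Statement (i) below applies the usual symmetry argument [3], [7], [9]. Its interest is that it matches Definition V.1 exactly.

**Theorem VI.1 (Admissibility is necessary)** *Let $W$ be a simple polygon with $k\ge2$. There is a polygonal environment with outer wall $W$ and one hole in which the following hold for all sufficiently small $r$.*

(i) *Let $|\Theta|\ge2$ and let $\Theta$ not be admissible. From some configuration satisfying (S2), no deterministic algorithm for identical robots with the sensors of Section III achieves convergence to a common point. This holds even with unlimited memory and an unmarked map.*

(ii) *No memoryless law achieves convergence to a common point, from all configurations satisfying (S2), both for every admissible $\Theta$ and for every $\Theta$ with $|\Theta|=1$.*

Thus, for short-range sensors and in the worst case over holes and starting points, memory does not enlarge the class of solvable heading sets with $|\Theta|\ge2$. The remaining case, $|\Theta|=1$ with $k\ge2$, cannot be added to Theorem V.2 by any change of law.

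The next result explains why we use fixed frames, and why $k$ refers to the outer wall rather than to $Q$.

**Proposition VI.2 (Fixed frames and the outer wall)** *For every memoryless law, the following statements hold:*

(i) *if $\epsilon\le r$ and an adversary may rotate the frames between rounds, then the law fails from a connected configuration in some $\epsilon$-polygonal environment with $k=1$;*

(ii) *the law fails for two robots with fixed opposite headings, satisfying (S2), in some $\epsilon$-polygonal environment that has a square outer wall but no rotational symmetry.*

## VII. CONCLUSIONS

A large hole makes connectivity maintenance incompatible with memoryless rendezvous. In polygonal environments, exact synchronous robots with admissible fixed frames can still gather and stop, because the outer wall takes over the role of the sensing graph. Several questions remain open. One is whether the stopping mechanism extends to asynchronous robots. Another is which connected configurations can be gathered when the headings are not admissible. A third is what can be guaranteed under bounded noise.

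## APPENDIX I
## PROOFS OF RESULTS IN SECTIONS II AND IV

*Proof of Lemma II.3:* A non-vertex post has positive distance from all other edges, and the tangent disks in Definition II.2(iii) are nested. Its rail is therefore a nonempty segment. The post is the unique nearest wall point of each point of this rail, so such rails are disjoint. A vertex is at distance at least $h$ from every other post and at least $\epsilon$ from every nonincident edge. Statement (i) follows.

Now let $b$ lie on an edge $g$, and let $B$ be the open disk of radius $8h$ about $b$. Disjoint edges are at least $\epsilon>16h$ apart, so the edges meeting $B$ are pairwise adjacent. Three such edges would form a triangle whose altitudes are at least $\epsilon$. The three barycentric coordinates of $b$ would then have absolute value less than $8h/\epsilon<1/3$, which is impossible. Thus $B$ meets only $g$ and possibly one adjacent edge $g'$.

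Write $H_g$ for the closed half-plane to the left of $g$. Then $Q\cap B$ is one of
$$B\cap H_g,\qquad B\cap H_g\cap H_{g'},\qquad B\cap(H_g\cup H_{g'}).$$
In each case $K=Q\cap B\cap H_g$ is convex and has diameter less than $r$, so a robot in $K$ senses all of $K$. The set $K$ contains the rails of the posts of $g$ within $3h$ of $b$. Together with its wall points, it determines these rails, except possibly that of the initial vertex of $g$.

If $b$ is a vertex, its rail lies in the half-planes of both incident edges. A robot on it therefore senses all of $Q\cap B$. Hence a robot on any rail senses the features that define that rail: either a corner, or a straight piece of wall of length $2h$ and a free disk tangent at its midpoint. Conversely, sensing these features in the prescribed position proves that the robot is on a rail. Taking for $g$ the edge that contains $[b,\sigma(b)]$ completes the proof of (ii).

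For (iii), let $b$ be a nearest wall point. The robot lies in $H_g$ for some edge $g\ni b$. This edge has a post, other than its initial vertex, within $h$ of $b$. The rail of that post has the required properties. ■

*Proof of Theorem IV.2:* A *walk* is a finite sequence of points of $Q$ in which consecutive points are related by $\sim$. Let $D(p,q)$ be the least number of steps in a walk from $p$ to $q$. Let $n$ be the least number of steps in a closed walk with nonzero winding number about $H$, and call such a shortest closed walk a *ring*. The convex hull of a ring contains $H$. Its length is therefore at least $2\operatorname{diam}H$, which gives $n\ge32$.

Suppose that the $n$ robots occupy a ring $(p_l)$, indexed by the integers modulo $n$. Let $q_l$ be the next position of the robot at $p_l$. It suffices to show that the points $q_l$, suitably ordered, form a ring.

First, $D(p_l,p_{l'})$ equals the cyclic distance between $l$ and $l'$. Indeed, a shorter walk would split the ring into two closed walks with fewer than $n$ steps each, and one of them would wind about $H$. In particular, the robot at $p_l$ senses only its two neighbors in the ring.

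Fix an integer $a$. Form a test configuration by leaving the robots $a,\dots,a+16$ in place and putting all the others at $p_a$. Label each robot by the index in $[a,a+16]$ of its position. The robots labeled $a+2,\dots,a+15$ have the same information as in the ring, so they move to their points $q_l$.

The test configuration is connected, and so is its image under the rule. If two robots are neighbors in the image, their old positions are at $D$-distance at most $3$, so their labels differ by at most $3$. Take a simple path in the image from label $a$ to label $a+16$. Keep the part strictly between its last robot with label at most $a+1$ and its end. This gives a path $C_a$ in the sensing graph of $(q_l)$. Its indices lie in $[a+2,a+15]$, its first index is at most $a+4$, and its last index is at least $a+13$.

The old positions of the ends of $C_a$ are at $D$-distance at least $9$. Hence $C_a$ has at least $7$ steps and contains at least $8$ robots. The paths $C_a$ and $C_{a+1}$ both lie among the $15$ indices $a+2,\dots,a+16$. They therefore share a robot.

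Choose the paths and shared robots periodically in $a$, and join consecutive shared robots along the paths. We obtain integers $l_0,\dots,l_m=l_0+n$ with $|l_{s+1}-l_s|\le3$ and $q_{l_s}\sim q_{l_{s+1}}$.

For each $s$, consider the closed walk that goes through $q_{l_s}$, $q_{l_{s+1}}$ and $p_{l_{s+1}}$, follows the ring to $p_{l_s}$, and returns to $q_{l_s}$. It has at most $6<n$ steps, so its winding number is zero. Summing over $s$ shows that the closed walk $(q_{l_s})$ has the same winding number as the ring. It thus contains a simple cycle of robots with nonzero winding number. By the minimality of $n$, this cycle uses all the robots and is a ring. ■

## APPENDIX II
## ADDITIONAL ANALYSIS RESULTS AND PROOF OF THEOREM V.2

A robot begins a *stage* whenever it executes line 2. It is *fresh* once it has begun a stage. It *settles* if it eventually remains in one `Rest` instruction forever. A settled robot is quiet, does not move and senses no foreign position. Recall that two robots on the same rail always sense each other, and that their positions differ when their states do.

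**Lemma A.1 (Surveys)** *Consider a level-$j$ survey run from its beginning on a wall with $N$ regular posts.*

(i) *If $j<N$, it fails after at most $N$ moves. If $j\ge N$, it succeeds after exactly $N$ moves, returns a word of the wall, and correctly tells a hole from the outer wall.*

(ii) *Let $\mu(W)$ be the largest $e$-coordinate on a wall $W$. After such a survey succeeds on the wall $W$ of a hole,* `Leave` *takes the robot off the wall. It next lands on a wall $W'$ with $\mu(W')>\mu(W)$.*

*Proof:* Align the first recorded step with the true one, and number the steps from $0$. Step $i$ has length error at most $h4^{-j}$ and direction error at most $i4^{-j}$. After $m\le j$ steps, the position error is at most
$$\sum_{i=0}^{m-1}h4^{-j}(1+2i)=hm^2\,4^{-j}\le h.$$
The test for success is thus passed on returning to the starting vertex. It is passed at no other vertex, because distinct vertices are more than $2h$ apart. If $j\ge N$, the sum of the angles has error at most $N4^{-j}<1$, so its sign is correct. This proves (i).

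The vertex $v$ chosen by `Leave` has $e$-coordinate at least $\mu(W)-2h$. The disk of radius $h$ about $v+4he$ therefore lies strictly beyond the hole. It is within $5h$ of $v$, so it meets no other wall, and it is sensed by Lemma II.3(ii). Until the next landing, the robot's $e$-coordinate is at least $\mu(W)+2h$. Hence $\mu(W')\ge\mu(W)+h$. ■

A straight move ends farther than $h/2$ from the walls, so it never ends at a lane point. All moves have length less than $5h$ and end at sensed points. The algorithm thus obeys the motion model.

**Lemma A.2 (Progress)** *Every robot either settles or begins infinitely many stages. A fresh robot executes lines 5–14 only on the outer wall, and never leaves that wall. A robot that begins infinitely many stages reaches the outer wall, and its level tends to infinity.*

*Proof:* Straight motion ends in a landing, since $Q$ is bounded. From any state, every instruction other than `Tour` and `Rest` terminates. Robots that merge remain together for the rest of the tour. A robot's list is therefore replaced at most $n-1$ times during one tour, and tours terminate too. This proves the first claim.

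The second claim follows from Lemma A.1(i). While a fresh robot remains on one wall, each stage increases its level. By Lemma A.1, it leaves every hole that it visits, and $\mu$ increases from one wall to the next. There are finitely many walls, so the third claim follows. ■

From now on, $N$ is the number of regular posts of the outer wall. Suppose that a fresh robot is in a `Poll` state at time $t_0$. Its *team* consists of all robots that, at time $t_0$, are on its rail in `Poll` states with the same $j$ and $w$.

**Lemma A.3 (A quiet check finds every robot on the wall)** *In this situation:*

(i) *the members of the team share one position from time $t_0+jN+2$ until their next poll, or forever if there is none;*

(ii) *if the given robot is still quiet at time $t_0+jN+2$, then the team contains every robot that is at lane points of regular posts of the outer wall throughout $[t_0,t_0+N]$.*

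*Proof:* Let $x$ be the vertex of the poll. All members read the same $S$. At time $t_0+jN$ they are all on the rail of $x$ and read the same $A$. One round later they are in line 11, and their states agree except possibly for the flags. If the flags differ, (F3) alerts them all. In either case they next move to the same point. Robots at the same lane point act identically except in `Leave` and `Poll`, the only instructions that use the heading. This proves (i).

Under the hypothesis of (ii), the same argument shows that all members were quiet throughout the poll and the check. By (F2), $|S|\ge2$, so the team contains both anchors and scouts.

Suppose that a robot $Y$ as in (ii) is not in the team. On regular posts, a `Poll` or `Check` state determines when and where its owner polled. Hence $Y$ shares no position with a member during $[t_0,t_0+N]$.

Number the posts forward from $x$, and let $y(s)$ be the number of the post of $Y$ at time $t_0+s$, without reduction modulo $N$. By (F1) we may take $0<y(0)<N$. The increments of $y$ are $0$ or $1$. There are three cases:

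- If $y(s)=N$ for some $s<N$, the anchors find $Y$ on their rail.
- If $y(N)=N$, the anchors sense both $Y$ and the scouts.
- Otherwise $y(N)<N$, so $y(s)=s$ for some $0<s<N$, and the scouts find $Y$ on their rail.

In each case (F2) alerts a member, a contradiction. ■

**Lemma A.4 (No false termination)** *Assume (S1) or (S2). A robot that settles does so on the rail of a vertex of the outer wall. If all robots settle, they do so at the same point.*

*Proof:* Consider first a settled robot that never becomes fresh. It never lands, so it starts at a lane point and (S1) holds. Its flag is never reset, so it is always quiet. By (S1) it senses a foreign position at time $0$. By (F3) it must then be in a `Poll` or `Check` state. It therefore settles in line 13, which a quiet robot cannot leave.

Call the set of robots that settle at one point a *cluster*. There are three types.

*Type α: clusters in line 8.* All members are fresh. The last stage of each is quiet throughout, so no merge changes its state. That stage begins with at least $2N$ consecutive advances and ends at $v^*$.

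*Type β: clusters $G$ in line 13 with a fresh member.* Choose such a member. Let $t_G$ and $x_G$ be the time and vertex of its last `Poll` state. The vertex $x_G$ is on the outer wall. By Lemma A.3(i) the whole team lies in $G$, and Lemma A.3(ii) applies.

*Type γ: clusters $G$ in line 13 with no fresh member.* Put $t_G=0$. By (F2), a member finishes its check on the same rail as a finished robot of the opposite role. Both then stay. The member remains quiet, so by (F3) the two now coincide, and they never separate. Thus $G$ contains both an anchor and a scout. The anchor is not fresh, so it has been at the same post $x_G$ since time $0$. The survey in line 12 is run from its beginning. By Lemma A.1, $x_G$ is a vertex of the outer wall, and the cluster returns to it.

This proves the first claim. It also shows that every cluster $G$ of type β or γ has two properties from time $t_G$ on:

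(a) one fixed member, an anchor, is always at a regular post of the outer wall;

(b) the rail of $x_G$ holds a member of $G$ at all times, except for $N-1$ consecutive times during line 12.

We deduce a third property:

(c) every member of a cluster of type α begins its last stage before $t_G$.

Indeed, otherwise it visits the rail of $x_G$ at two times after $t_G$ that are exactly $N$ apart, while in line 3 or 6. By (b), on one of these visits the rail holds a member of $G$, whose state belongs to lines 9–13. Then (F3) alerts the visitor, a contradiction.

Now suppose that all robots settle. If every cluster has type α, all clusters lie on the rail of $v^*$. Settled robots sense no foreign position, so there is only one cluster.

Suppose next that some cluster has type β, and choose such a cluster $G$ with $t_G$ largest. By (a) and (c), every cluster has a member at regular posts of the outer wall throughout $[t_G,t_G+N]$. By Lemma A.3, that member belongs to $G$. So $G$ is the only cluster.

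Finally, suppose that there is a cluster of type γ and none of type β. By (c), there is none of type α either. Then no robot is ever fresh or alert, and all robots start in `Poll` or `Check` states.

If some robot starts in a `Poll` state, (F1) and connectivity imply that all robots start in `Poll` states on one rail, with the same $j,w$. All anchors then coincide from time $1$ on. Otherwise, (F2) implies that each robot senses at most one foreign position at time $0$. By connectivity only two positions are occupied, one by the anchors and one by the scouts. In both cases the anchors move together. Every cluster contains an anchor, so there is only one cluster. ■

**Lemma A.5 (Merging at the meeting vertex)** *Let $k=1$. Suppose that, from time $T_0$ on, no robot executes lines 9–14 and every tour takes place at $v^*$. Let $T_1$ be the first time by which every robot, while fresh, has passed from line 6 to line 7 since $T_0$. Then all robots have settled at one point by time $T_1+11N$.*

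*Proof:* Some robot $i$ has just entered line 7 at time $T_1$. It remains in a `Tour` state at $v^*$ until at least time $T_1+3N-1$. Any other robot has already been in line 7, so its later stages begin at $v^*$.

If that robot is in line 7 at time $T_1$, it merges with $i$ at once. If it is in line 8, it senses $i$, begins a stage, and is back in line 7 after $2N+1$ rounds. If it is in line 3 or 6, it is back sooner. Thus all robots have merged by time $T_1+2N+2$.

Their common tour ends within $3N$ more rounds. They then run at most one more stage, which is quiet and reaches `Rest` after $5N$ moves. ■

*Proof of Theorem V.2:* We begin with statement (i). Suppose that one robot settles and another does not. By Lemma A.2, the second surveys the whole outer wall infinitely often. By Lemma A.4, it then visits the rail of the first and alerts it, a contradiction. So either all robots settle, and Lemma A.4 gives the result, or none does. We assume that none does and derive a contradiction.

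By Lemma A.2, after some time all robots are fresh, are on the outer wall, and have levels as high as we wish.

*Case $k=1$.* Eventually every survey returns a primitive word, so every new tour is a line-7 tour at $v^*$. Older lists disappear, because merging only copies lists and every list shortens in each round. Lemma A.5 then shows that the robots settle, a contradiction.

*Case $k\ge2$.* Eventually every stage runs lines 9–14. By Lemma A.3(i), robots that begin a stage at the same time and position also begin all later stages together. This divides the robots into *groups*, and the division can only become coarser. Consider times after it has stopped changing. Different groups then never belong to one team, and are never in `Tour` states on one rail. Each group begins all its stages at a fixed vertex, its *base*, and its level increases by one per stage.

Suppose that there is only one group. By admissibility it contains two different headings, so $|S|\ge2$ at high levels. None of (F1)–(F3) then occurs during a stage, and the group settles in line 13. Hence there are at least two groups.

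By Lemma A.3(ii), every group is alert when it reaches line 13, so `Rest` takes one round. A stage of level $j$ thus takes $(2j+2)N+3$ rounds for every group. Consequently, *the times at which two groups begin level $j$ differ by a constant independent of $j$.* We draw three conclusions for large $j$.

First, different groups have different bases. Indeed, by (1) each group spends the last $jN/2$ or more rounds of its tour at its base, and these periods overlap.

Second, each group $G$ computes the same set $A$ at all high levels. Let $\Theta_G$ be its set of headings. If $|\Theta_G|=1$, it has no scouts and $A=\emptyset$. If $|\Theta_G|\ge2$, its check overlaps that of every other group for more than $N+1$ rounds. Then $A$ is exactly the set of offsets from its own base to all the bases. In both cases, the sums (1) for $G$ converge to a limit $f_G$.

Third, all the limits are equal. If $f_G<f_{G'}$, the difference between the values of $a$ in line 14 tends to infinity. At a high level, $G'$ then advances around the whole wall while $G$ stays at its base, both being in `Tour` states. They merge, a contradiction.

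A sum of distinct negative powers of $3$ determines its terms. Hence all groups have the same $A$, and the same $w_i$ and $S_i$ at every level $i$.

Take two groups $G\ne G'$. Since their words agree at every level, a rotation $\rho$ of the outer wall maps the base of $G$ to that of $G'$. It is the only rotation of the wall that does so, and its angle $\theta$ is a nonzero multiple of $2\pi/k$ modulo $2\pi$. Since the sets $S_i$ agree at every level,
$$\Theta_{G'}=\Theta_G+\theta. \tag{2}$$

If every group has a single heading, (2) shows that all headings are congruent modulo $2\pi/k$. This contradicts Definition V.1(i).

Otherwise, by (2), every group has at least two headings. The equality of the sets $A$ of $G$ and $G'$ then says that $\rho$ permutes the bases. Applying (2) to each group and the group whose base is its image under $\rho$ gives $\Theta+\theta=\Theta$. This contradicts Definition V.1(ii) and proves (i).

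We now prove statement (ii). Under (S2), every robot first reaches a lane point by landing, so every survey is run from its beginning. A successful survey of the outer wall has level at least $N$ and returns a primitive word. Lines 9–14 are thus never executed, and Lemma A.5 applies with $T_0=0$. It remains to bound $T_1$.

By Lemma A.1(ii), a robot visits each wall at most once. On a wall with $N'$ regular posts, each failed survey is more than twice as long as the preceding one. The failed surveys thus take at most $2N'$ rounds in total. The robot therefore leaves the wall, or enters line 7, within $O(N')$ rounds. The numbers $N'$ sum to at most $L/h$.

Each straight move increases the $e$-coordinate by $h/2$. The robot leaves each hole at a larger $e$-coordinate than the one from which it landed. Straight moves thus take $O(\operatorname{diam}Q/h)=O(L/h)$ rounds. Hence $T_1+11N=O(L/h)$. ■

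## APPENDIX III
## PROOFS OF RESULTS IN SECTION VI

*Proof of Theorem VI.1:* The center $c$ of the rotations of $W$ lies in the closed region bounded by $W$, by Brouwer's theorem. It is not on $W$, because a nontrivial rotation shifts $W$ along itself without fixed points. Choose $\delta>0$ such that the closed disk of radius $3\delta$ about $c$ lies inside $W$. Let the hole be a regular $4k$-gon with center $c$ and inradius $\delta$. Take $r<\delta\sin(\pi/k)$. Then every point of $Q$ is more than $2r$ away from its image under any nontrivial rotation of $W$.

For (i), place each robot with heading $\varphi$ at $c+2\delta(\cos\varphi,\sin\varphi)$. This configuration satisfies (S2). Robots with equal headings always coincide.

If all headings are congruent modulo $2\pi/k$, induction shows that the trajectories are rotated copies of that of a lone robot. Robots with different headings then remain more than $2r$ apart.

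Otherwise, $\Theta$ is invariant under a nontrivial rotation of $W$. By induction, robots that correspond under this rotation have identical histories, and the set of positions stays invariant. A common limit would have to be $c$, which is not in $Q$.

For (ii), suppose that such a law exists, and fix a point $p$ at distance $2\delta$ from $c$. Coincident robots with equal headings move as a lone robot. The trajectory of a lone robot from $p$ therefore converges for every heading.

The space of convergent sequences is separable in the supremum norm. So some ball of radius $r/2$ contains the trajectories of uncountably many headings. Two of these, $\varphi$ and $\varphi'$, are not congruent modulo $2\pi/k$.

Start one robot at $p$ with heading $\varphi$. Start another at the image of $p$ under the rotation by $2\pi/k$, with heading $\varphi'+2\pi/k$. These headings are admissible. By induction, each robot moves as if alone and the two remain more than $r$ apart, a contradiction. ■

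*Proof of Proposition VI.2:* Call a robot *blind* if it senses no wall and no foreign position. All blind robots make the same step in their own frames. Every step has length at most $r$.

For (i), take a square hole of side $r$ and an asymmetric outer wall farther than $4r$ from its center. Place four robots at the corners of the hole. The adversary keeps their frames related by quarter turns, so their positions remain so related. When they are farther than $2r$ from the center, they are blind, and the adversary points their steps toward the center. They thus remain within $3r$ of it and never sense the outer wall. A common limit would be the center of the hole.

For (ii), take an environment $Q$ symmetric under $p\mapsto-p$, with a square outer wall and three square holes. One hole contains the disk of radius $3r$ about the origin, and the others are $H$ and $-H$. Let distinct walls be more than $20r+\epsilon$ apart, and let all edges be longer than $\epsilon$. Let $U$ be the set of points within $5r$ of $H$.

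Start two blind robots outside $U$, at opposite points and with opposite headings. In $Q$ they remain at opposite points and move as lone robots. Let their blind steps be $u$ and $-u$. If $u=0$, they never move, and they also fail when $H$ is displaced slightly.

If $u\ne0$, obtain $Q'$ by translating $H$ by $u$. This environment has no rotational symmetry. Let $p_1,p_2$ be the trajectories in $Q$, and define
$$p_1'[t]=\begin{cases}p_1[t-1]+u,& t\ge1\text{ and }p_1[t-1]\in U,\\ p_1[t],&\text{otherwise,}\end{cases}$$
$$p_2'[t]=\begin{cases}p_2[t+1]+u,& p_2[t]\in U,\\ p_2[t],&\text{otherwise.}\end{cases}$$

Within distance $7r$ of $H$, the view of a lone robot from $p$ in $Q$ equals its view from $p+u$ in $Q'$. Outside $U$, the two environments give the same views. On entering or leaving $U$, a robot is blind in both environments, and the two expressions defining $p_i'$ agree. Hence $p_1'$ and $p_2'$ are trajectories of lone robots in $Q'$.

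Each $p_i'[t]$ is within $2r$ of $p_i[t]$, so $\|p_1'[t]-p_2'[t]\|\ge6r-4r>r$. The robots never sense each other. These are therefore their actual trajectories in $Q'$, and they have no common limit. ■
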